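# Locally Private and Robust Multi-Armed Bandits with a Short Secret Key

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), Huber corruption after privatization (LTC) is known to be more harmful than corruption before it (CTL), and as harmful as corruption on both sides (C-LDP-C). These results assume that the adversary knows the mechanism. We ask how many bits of the mechanism must be secret to escape them, when the adversary is computationally unbounded and overhears every message. For heavy-tailed mean estimation with $n$ users, a single key of $\Theta(\log n)$ bits is necessary and sufficient to remove the corruption term under LTC entirely. No key helps under CTL, so the known order of the two settings is reversed. Under C-LDP-C, we determine the minimax error up to constants for every key length above a logarithmic threshold, and it decreases only polynomially in that length. The same holds, up to logarithmic factors, for online multi-armed bandits (MABs), where a short key removes the linear term from the LTC regret. Finally, feedback is essential: a one-round protocol needs $n^{\Omega(1)}$ key bits to achieve polynomially small error. That proof combines a random walk over keys with the polynomial ham sandwich theorem.

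## 1 Introduction

Consider a service that uses a bandit algorithm to tune a fleet of home sensors. It selects a configuration (an arm), and a sensor returns a score (a reward) over a wireless link. Three concerns arise.

**Privacy.** A score reveals what happens in a home, so each sensor passes it through an $\varepsilon$-LDP mechanism.

**Robustness.** Scores may be heavy-tailed, and an $\alpha$ fraction of them may be corrupted. Zhou and Zhang [ZZ24] showed that the place of corruption matters. The effective corruption level is $\alpha$ under Corruption-then-LDP (CTL). It is $\alpha/\varepsilon$ under LDP-then-Corruption (LTC), and also when both occur (C-LDP-C). In all three settings the regret is linear.

**Secrecy.** The attack behind $\alpha/\varepsilon$ is built from the mechanism, so [ZZ24, Appendix C.1] informally advises hiding the protocol. However, an adversary on the link can also listen, and each report leaks something about the mechanism that produced it. Unconditionally secure authentication avoids this by spending fresh key on every report, so its secret grows linearly with the number of users. This leads to our question:

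*How much of a locally private mechanism has to be secret to make it robust?*

**Our contributions.** We let the mechanism depend on one $\ell$-bit key that is hidden from the adversary. We make no computational assumptions.

1. For mean estimation, we determine the minimax error in all three settings once $\ell\ge C_0\log(n/\delta)$; see Table 1. LTC changes from the hardest setting to the easiest, and it separates from C-LDP-C. A logarithmic key is also necessary.

2. For online MABs with $K$ arms, we obtain the corresponding regret bounds up to a logarithmic factor. With $O(K\log T)$ key bits, the LTC regret is that of the uncorrupted problem for every $\alpha<1/2$.

3. For one-round protocols, including offline MABs, the LTC error is at least inverse polynomial in $(\ell+\log n)/\alpha$. Thus feedback shortens the required key exponentially.

| Setting | Public mechanism [ZZ24] | Key of $\ell\ge C_0\log(n/\delta)$ bits |
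|---|---|---|
| LTC | $\gamma+\alpha/\varepsilon$ | $\gamma$ |
| CTL | $\gamma+\alpha$ | $\gamma+\alpha$ |
| C-LDP-C | $\gamma+\alpha/\varepsilon$ | $\gamma+\alpha+\min\{\alpha/\varepsilon,\sqrt{\alpha\log(1/\delta)/\ell}\}$ |

Table 1: With a bounded $k$-th moment, the minimax error is the entry raised to the power $1-1/k$. Here $\gamma=\varepsilon^{-1}\sqrt{\log(1/\delta)/n}$.

**Related Work.** The closest work is [ZZ24], whose separation also appears in preference alignment [WHZ26]. Corruption after privatization is studied in [CSU21; ASZ21; CS23], and corruption before it in [LBY23]. In those models the mechanism and its shared randomness are known to the adversary. Verifiable randomization [AJL04; BGLRR25; SIH26] uses computational cryptography to restrain dishonest users, which is a different threat. Secret bit flipping in sensor networks [AB08] targets a passive eavesdropper.

In coding theory, $O(\log n)$ secret bits can protect one sender against a jammer [Ahl78; Lan04]. That sender encodes a whole block, whereas each of our users speaks once and knows only its own sample. We borrow Ahlswede's sampling argument, and the principle that nearly uniform plaintexts need only short keys [RW02; DS05]. Our attacks use three further known ideas: an observer who keeps mispredicting a keyed process must be learning its key [NR06], the entropy method for random walks [KV83; BDKY15], and Guth's use of bisecting polynomials in the multilinear Kakeya problem [Gut10]. To our knowledge, the trade-off between key length and robustness under LDP has not been studied.

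## 2 Problem Setup

Throughout, $\varepsilon\in(0,1]$, $\alpha\in(0,1/2)$, $\delta\in(0,1/10]$, $k>1$ and $\kappa:=1-1/k$. The constants $c,C,C_0,C_1$ are positive and absolute, and $c,C$ may change from line to line. As in [ZZ24], $\mathcal P_k$ is the class of distributions with $\mathbb E|X|^k\le1$, and $\mu(P)$ is the mean of $P$.

**Definition 1 (Keyed $\varepsilon$-LDP protocol).** The users and the analyzer share a uniform key $S\in\{0,1\}^\ell$. In each round, the analyzer makes a public broadcast that names a batch of new users. The broadcast may depend on $S$, on the reports received and on private coins. User $i$ in the batch, holding input $x$, sends a report $Y_i\sim Q_i(\cdot\mid x)$. The channel $Q_i$ is determined by $S$ and the broadcasts so far, and always satisfies
$$Q_i(y\mid x)\le e^\varepsilon Q_i(y\mid x')\quad\text{for all }x,x',y.$$
Alphabets are finite but of unrestricted size. A protocol with a single batch is *one-round*.

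Privacy therefore holds even against someone who knows the key.

**Definition 2 (Eavesdropping Huber adversary).** The adversary is computationally unbounded. It knows the protocol and the data distributions, and it hears all broadcasts and reports. It is not given $S$ or the raw data. Each input is *exposed* with probability $\alpha_{\rm in}$, and each report with probability $\alpha_{\rm out}$, all independently. The adversary replaces an exposed input with a value of its choice before the user randomizes it. After hearing a whole batch, it may rewrite the exposed reports. The analyzer receives the resulting reports $Z_i$.

The pair $(\alpha_{\rm in},\alpha_{\rm out})$ is $(0,\alpha)$ under **LTC**, $(\alpha,0)$ under **CTL**, and $(\alpha,\alpha)$ under **C-LDP-C**, written CLC in subscripts.

*Remark 1.* The Huber channels of [ZZ24] are the adversaries that ignore what they hear. Our model describes attacks on the link or on the sensor's input. It does not cover an attacker who extracts the key from a device or forges broadcasts.

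**Mean estimation.** The $n$ users hold i.i.d. samples from $P\in\mathcal P_k$. The minimax error $\phi^*(\ell)$ is the infimum of all $\phi$ such that some protocol with an $\ell$-bit key has $\mathbb P[|\widehat\mu-\mu(P)|>\phi]\le\delta$ for every $P$ and every adversary.

**Online MABs.** There are $K\ge2$ arms with distributions $P_a\in\mathcal P_k$. In each of $T$ rounds, the broadcast names an arm $a_t$ and one new user, whose sample comes from $P_{a_t}$. We write $R^*(\ell)$ for the minimax value of the clean regret $\mathbb E\sum_t(\max_a\mu(P_a)-\mu(P_{a_t}))$.

**Offline MABs.** A behavior policy assigns public arms to $n$ users, and plays the best arm with probability at least $1/\beta^\star$. A one-round protocol collects the rewards and outputs an arm. We write $\mathrm{SubOpt}^*(\ell)$ for the minimax expected gap between the best mean and the mean of that arm.

## 3 Mean Estimation

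Let $\gamma:=\varepsilon^{-1}\sqrt{\log(1/\delta)/n}$, and assume $\gamma\le1$.

**Theorem 1 (Mean Estimation).** *If $\ell\ge C_0\log(n/\delta)$, then*
$$\phi^*_{\rm LTC}(\ell)=\Theta(\gamma^\kappa),\qquad \phi^*_{\rm CTL}(\ell)=\Theta\big((\gamma+\alpha)^\kappa\big),$$
$$\phi^*_{\rm CLC}(\ell)=\Theta\left(\Big(\gamma+\alpha+\min\Big\{\frac\alpha\varepsilon,\sqrt{\frac{\alpha\log(1/\delta)}{\ell}}\Big\}\Big)^\kappa\right).$$

*Remark 2.* The LTC rate holds even when $\alpha\gg\varepsilon$, where every public mechanism has constant error. The three rates can differ polynomially. For $\alpha=n^{-1/4}$, $\varepsilon=n^{-1/8}$, $\ell=n^{1/8}$ and constant $\delta$, they are $n^{-3\kappa/8}$, $n^{-\kappa/4}$ and $n^{-3\kappa/16}$.

We begin with the lower bounds, which are proved in Appendix A.

**Proposition 1 (Lower Bounds).** *For every $\ell\ge0$:*

*(i) $\phi^*_{\rm LTC}(\ell)\ge c\,(\gamma+\min\{1,2^{-\ell}\alpha/\varepsilon\})^\kappa$;*

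*(ii) $\phi^*_{\rm CTL}(\ell)\ge c\,(\gamma+\alpha)^\kappa$;*

*(iii) $\phi^*_{\rm CLC}(\ell)\ge c\,\big(\gamma+\alpha+\min\{1,\alpha/\varepsilon,\sqrt{\alpha\log(1/\delta)/\ell}\}\big)^\kappa$.*

For fixed $k,\varepsilon,\alpha,\delta$, part (i) shows that error $O(\gamma^\kappa)$ requires $\ell\ge\frac12\log_2n-O(1)$.

**Why the settings separate.** A report leaks the key only to the extent that its content is predictable. Suppose users privately report the *residual* between their sample and the current estimate. As the estimate improves, the content approaches a fair coin, and each doubling of the sample size leaks about one bit. An adversary without the key can only attenuate the residual, which slows convergence but does not move its limit. Under C-LDP-C, the adversary can force large residuals on $\alpha n$ inputs, and these leak about $\alpha\varepsilon^2n$ bits.

Algorithm 1 implements this idea with two-bit reports. Let $\mathcal F$ be the set of the six functions $\{1,2,3,4\}\to\{\pm1\}$ that take each value twice. A *pad* is an element of $\mathcal F^n$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

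---
**Algorithm 1** Keyed Residual Estimation

**Public:** a threshold $M>0$, and a table that assigns a pad to each key.

1. Let $(\tau_1,\dots,\tau_n)$ be the pad of $S$. Set $f(x)=\mathrm{clip}(x/M)$, $\beta=\varepsilon/8$ and $\widehat\theta_0=0$.
2. Set $m_j=2^j\lceil\beta^{-2}\rceil$ and $\sigma_j=2^{-j/2}$. Let $J\ge0$ be the largest integer with $m_1+\dots+m_J\le n$.
3. For $j=1,\dots,J$, with a new batch of $m_j$ users:
   - User $i$ with input $x$ sends $y\in\{1,2,3,4\}$ with probability $\frac14\big[1+\beta(f(x)-\widehat\theta_{j-1})\tau_i(y)\big]$.
   - The analyzer computes the batch average $V_j$ of $\tau_i(Z_i)$, and broadcasts the integer $\nu_j$ nearest to $3V_j/(2\beta\sigma_j)$.
   - Everyone sets $\widehat\theta_j=\mathrm{clip}(\widehat\theta_{j-1}+\sigma_j\nu_j)$.
4. Return $M\widehat\theta_J$.
---

**Proposition 2 (Upper Bounds).** *(i) Algorithm 1 is $\varepsilon$-LDP. If $\ell\ge C(\log(n/\delta)+\alpha_{\rm in}\varepsilon^2n)$, there is a table such that, for every $P\in\mathcal P_k$, every adversary and every $j\le J$, with probability at least $1-\delta$,*
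$$|M\widehat\theta_j-\mu(P)|\le \mathrm{rad}_j:=M^{1-k}+CM\big(\alpha_{\rm in}+\sigma_j\sqrt{\log(1/\delta)}\big).$$

*(ii) There is a keyless one-round protocol whose error is at most $M^{1-k}+CM(\alpha_{\rm in}+\alpha_{\rm out}/\varepsilon+\gamma)$ with probability at least $1-\delta$.*

The proof is in Appendix B. Part (ii) is the bound of [ZZ24], checked against our adaptive adversary.

*Proof of Theorem 1.* A bound $M^{1-k}+CM\Delta$ becomes $O(\Delta^\kappa)$ at $M=\Delta^{-1/k}$. Also $2^J\ge c\varepsilon^2n$. For LTC use Proposition 2(i), which needs no knowledge of $\alpha$. For CTL use part (ii). For C-LDP-C take the better of part (ii) and part (i) run on $\min\{n,\lfloor c\ell/(\alpha\varepsilon^2)\rfloor\}$ users. Proposition 1 matches these bounds. ∎

## 4 Online MABs

Let $\gamma_T:=\varepsilon^{-1}\sqrt{K/T}$, and assume $\gamma_T\le1$.

**Theorem 2 (Online MABs).** *If $\ell\ge C_0K\log T$, then*
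$$R^*_{\rm LTC}(\ell)=\widetilde\Theta(T\gamma_T^\kappa)=\widetilde\Theta\Big(T^{\frac{k+1}{2k}}(K/\varepsilon^2)^{\frac{k-1}{2k}}\Big),\qquad R^*_{\rm CTL}(\ell)=\widetilde\Theta\big(T(\gamma_T+\alpha)^\kappa\big),$$
$$R^*_{\rm CLC}(\ell)=\widetilde\Theta\Big(T\big(\gamma_T+\alpha+\min\{\alpha/\varepsilon,\sqrt{\alpha K/\ell}\}\big)^\kappa\Big).$$

The theorem follows from the next two propositions, proved in Appendices A and C.

**Proposition 3 (Regret Lower Bounds).** *For every $\ell\ge0$, the bounds of Proposition 1 hold for $R^*(\ell)/T$, with $\gamma_T$ in place of $\gamma$ and $K$ in place of $\log(1/\delta)$.*

---
**Algorithm 2** Keyed Arm Elimination

1. Set $\delta=T^{-4}$ and $n_0=\min\{T,\lfloor c\ell/(K\alpha_{\rm in}\varepsilon^2)\rfloor\}$, with $n_0=T$ under LTC.
2. Give each arm a copy of Algorithm 1 with $n_0$ users and its own $\lfloor\ell/K\rfloor$ key bits.
3. For $j=1,\dots,J$, run batch $j$ for every active arm. Then drop each arm whose estimate is more than $2\,\mathrm{rad}_j$ below the largest active estimate.
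4. Play any active arm for the remaining rounds. Stop whenever $T$ rounds have been played.
---

**Proposition 4 (Regret Upper Bounds).** *If $\ell\ge C_0K\log T$, Algorithm 2 with a suitable $M$ has regret*
$$O\Big(T\big(\alpha_{\rm in}+(\gamma_T+\sqrt{\alpha_{\rm in}K/\ell})\sqrt{\log T}\big)^\kappa\Big).$$
*A keyless variant has regret $O\big(T(\alpha_{\rm in}+\alpha_{\rm out}/\varepsilon+\gamma_T\sqrt{\log T})^\kappa\big)$.*

**Comparisons to related work.** For a public mechanism, the LTC regret contains the term $T(\alpha/\varepsilon)^\kappa$, and this is tight [ZZ24]. Algorithm 2 removes it. For $k=2$ and fixed $K,\varepsilon,\alpha$, the regret falls from $\Theta(T)$ to $\widetilde\Theta(T^{3/4})$. By Propositions 3 and 4, the key length needed for this is $\Theta(\log T)$.

## 5 Offline MABs

Offline data are collected without feedback, so Algorithm 1 is unavailable. No choice of mechanism can make up for this.

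**Theorem 3 (One-Round Protocols).** *Let $n\ge2$ and $\beta^\star\ge2$. Under LTC, the minimax mean estimation error of one-round protocols and $\mathrm{SubOpt}^*(\ell)$ are both at least*
$$c\left(\frac{\alpha}{\ell+\log n}\right)^{20}.$$
*This holds even for Bernoulli data and two arms.*

For fixed $\alpha$ and $a>0$, error $n^{-a}$ therefore needs $\Omega(n^{a/20})$ key bits. We deduce the theorem from a testing bound, proved in Appendix D. For a large constant $C_1$, set
$$d=\lceil C_1(\ell+\log n)/\alpha\rceil,\qquad w=d^{-20}/4,\qquad \Gamma=\{0,w,2w,\dots,1/4\}.$$

**Proposition 5 (Testing Lower Bound).** *Let $\mu_{\rm ref}$ be uniform on $\Gamma$, let $\zeta$ be an independent fair sign, and let $\mu$ be the point of $\Gamma$ nearest to $\mu_{\rm ref}+\zeta w$. Let at most $n$ users hold $\mathrm{Bernoulli}(\mu)$ samples. For every one-round protocol there is an LTC adversary against which the analyzer, even if told $\mu_{\rm ref}$, guesses $\zeta$ with probability at most $0.6$.*

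*Proof sketch.* As $\mu$ varies, each key traces a curve of report distributions. The adversary samples a plausible key and shifts the reports one step along its curve. It then switches to another plausible key and repeats. To the analyzer, $\zeta$ is one step of a stationary random walk. We show that the total displacement of $d^2$ steps can be described accurately with $O(d\log^2d)$ bits, so it says almost nothing about a typical step. ∎

*Proof of Theorem 3.* We have $\mu=\mu_{\rm ref}+\zeta w$ with probability at least $1-4w$. An estimator with error below $w$ with probability $0.9$ would thus contradict Proposition 5.

For MABs, take the uniform behavior policy on two Bernoulli arms with means $\mu_{\rm ref}$ and $\mu$. Condition on the arm assignments, and attack only the second arm. The first arm's reports can be simulated from $S$ and $\mu_{\rm ref}$, so the chosen arm is a guess of $\zeta$ covered by Proposition 5. The expected gap is at least $(0.4-4w)w$. ∎

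*Remark 3.* Polynomial decay in $\ell$ is attainable by standard authentication [WC81]. Give each of $n_0=\min\{n,\lfloor c\ell/\log(\ell/\delta)\rfloor\}$ users a one-time pad and a one-time tag for its randomized-response bit. With high probability, corruption then only erases reports, independently of their content. This gives the uncorrupted rate for $n_0$ users.

## 6 Conclusion

With feedback, a logarithmic secret makes corruption in transit harmless. Without feedback, or when the adversary can also choose inputs, the error decreases only polynomially in the key length.

Three gaps remain. The exponent $20$ in Theorem 3 is not optimized. We do not know whether the factor $K$ in the key length is needed for LTC bandits. Finally, the table in Algorithm 1 has size $\mathrm{poly}(n/\delta)$ under LTC, but we obtain it by random sampling and give no explicit construction.

## A Proof of Propositions 1 and 3

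For $h\in(0,1]$, let $x_1=h^{-1/k}$. Let $P_h$ put mass $h$ on $x_1$ and the rest on $0$. Then $P_h\in\mathcal P_k$ and $\mu(P_h)=h^\kappa$.

Fix a protocol with $n$ users, and designate some arms as *null*. Mean estimation is the case of a single arm, which is null. In instance $0$, every null arm has constant reward $0$. In instance $a$, the null arm $a$ is changed to $P_h$. The other arms are the same in all instances and are not attacked, meaning that exposed inputs are redrawn from the true distribution and exposed reports are forwarded. Let $\mathbb P_a$ be the law of the analyzer's view in instance $a$.

**Lemma 1.** *In each case below, there are adversaries for which the stated bound holds.*

*(a) In any setting, $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le12h^2\varepsilon^2n$.*

*(b) With one null arm, $\alpha_{\rm in}=\alpha$ and $h=\alpha$, we have $\mathbb P_0=\mathbb P_a$.*

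*(c) With one null arm, $\alpha_{\rm out}=\alpha$ and $h\le2^{-\ell}\alpha/(2\varepsilon)$, we have $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le1/2$.*

*(d) Under C-LDP-C with $h\le\alpha/(4\varepsilon)$, we have $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le Ch^2\ell/\alpha$.*

Parts (a) and (b) are standard [DJW18; ZZ24].

*Proof.* For the current user, let $A_s$ and $B_s$ be the report distributions on inputs $0$ and $x_1$ under key $s$, and let $D_s=B_s-A_s$. Privacy gives $|D_s|\le2\varepsilon A_s$ and $A_s/3\le B_s\le3A_s$. Sums without an index run over the report alphabet. We use $\mathrm{KL}(p\|q)\le\sum(p-q)^2/q$.

**(a)** Without corruption, $\mathrm{KL}(A_s\|A_s+hD_s)\le12h^2\varepsilon^2$. Apply the chain rule, noting that each user contributes to at most one $a$.

**(b)** In instance $0$, set an exposed input to $x_1$ with probability $1-\alpha$, and to $0$ otherwise. In instance $a$, set it to $0$. In both instances the input is $x_1$ with probability $\alpha(1-\alpha)$.

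**(c)** The adversary draws independent fair bits $U_s\in\{0,1\}$, one for each key, at the start. Let $\bar A=2^{-\ell}\sum_sA_s$. It replaces each exposed report from the null arm with a sample from
$$\bar A+\tfrac{(1-\alpha)h}{\alpha}\textstyle\sum_sU_sD_s.$$
This is a distribution by the condition on $h$. Let $v=0$ in instance $0$ and $v=1$ in instance $a$. The delivered report has law
$$(1-\alpha)\big(A_S+(v+U_S)hD_S+h\textstyle\sum_{s\ne S}U_sD_s\big)+\alpha\bar A.$$
So the instance affects the view only through $v+U_S$, whose two laws are at total variation distance $1/2$.

**(d)** *The attack.* On null arms, the adversary sets every exposed input to $x_1$ and forwards the resulting report. Let $G_i$ indicate that it did so for user $i$. Let $H_i$ consist of the broadcasts so far and the pairs $(G_{i'},Z_{i'})$ with $i'<i$. Define recursively $\pi_i$ to be the posterior of $S$ given $H_i$, computed under instance $0$. Bars now denote averages over $s\sim\pi_i$.

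When $G_i=0$, an exposed report from a null arm is replaced with a sample from $\bar A$. The one exception is arm $a$ in instance $a$, where the sample comes from $\bar A-\frac{(1-\alpha)h}\alpha\bar D$. Given $S=s$ and $G_i=0$, the delivered laws on arm $a$ in the two instances are
$$R_s=(1-\alpha)A_s+\alpha\bar A,\qquad R'_s=R_s+(1-\alpha)h(D_s-\bar D).$$
The condition on $h$ makes the replacement a distribution and gives $R'_s\ge R_s/2$. Hence
$$\mathrm{KL}(R_s\|R'_s)\le2h^2\sum(D_s-\bar D)^2/R_s.\tag{1}$$

*The cost of mispredicting.* Let $\Psi(p,q)=\sum(p-q)^2/(p+q)$. Then $\Psi(p,q)\le2\sum(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\|q)$. We split the alphabet in two.

- Where $A_s\ge\bar A/2$, we have $R_s\ge(A_s+\bar A)/6\ge(B_s+\bar B)/18$. Here we use $(D_s-\bar D)^2\le2(B_s-\bar B)^2+2(A_s-\bar A)^2$.
- Where $A_s<\bar A/2$, we have $R_s\ge\frac{2\alpha}3(A_s+\bar A)$ and $|D_s-\bar D|\le2(A_s+\bar A)\le6|A_s-\bar A|$.

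Together these give
$$\sum(D_s-\bar D)^2/R_s\le\tfrac{54}\alpha\big[\alpha\Psi(B_s,\bar B)+\Psi(A_s,\bar A)\big].\tag{2}$$

*The information gained.* Since $R_s-\bar A=(1-\alpha)(A_s-\bar A)$, we have $\Psi(R_s,\bar A)\ge\Psi(A_s,\bar A)/6$. In instance $0$, given $H_i$, the mutual information between $S$ and $(G_i,Z_i)$ on a null arm is therefore
$$\mathbb E_{s\sim\pi_i}\big[\alpha\mathrm{KL}(B_s\|\bar B)+(1-\alpha)\mathrm{KL}(R_s\|\bar A)\big]\ge\tfrac1{24}\,\mathbb E_{s\sim\pi_i}\big[\alpha\Psi(B_s,\bar B)+\Psi(A_s,\bar A)\big].\tag{3}$$
The expectations of the left side sum over users to at most $H(S)\le\ell$.

Now add the $G_i$ to the analyzer's view, which can only increase the divergences. All conditional laws agree between the instances except those compared in (1). The chain rule and (1)–(3) give (d). ∎

*Proof of Proposition 1.* By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. This exceeds $2\delta$ when $\mathrm{KL}\le\frac14\log(1/\delta)$. The sum also exceeds $2\delta$ when $\mathrm{TV}\le1/2$. In either case $\phi^*\ge h^\kappa/2$. Apply the four parts of Lemma 1 with $h$ equal to
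$$c\gamma,\qquad\alpha,\qquad c\min\{1,2^{-\ell}\alpha/\varepsilon\},\qquad c\min\{1,\alpha/\varepsilon,\sqrt{\alpha\log(1/\delta)/\ell}\},$$
respectively, and take the largest applicable bound. ∎

*Proof of Proposition 3.* Give arm $1$ the constant reward $h^\kappa/2$, and give the other arms reward $0$ in instance $0$. All $K-1$ of these are null in parts (a) and (d), and one is null in parts (b) and (c). Choose $h$ as above, with $\gamma_T$ and $K$ in place of $\gamma$ and $\log(1/\delta)$. Then some $a$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le1$ or $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le1/2$.

Let $\mathcal E$ be the event that arm $1$ is played at most $T/2$ times. The regrets in instances $0$ and $a$ sum to at least $\frac14Th^\kappa(\mathbb P_0[\mathcal E]+\mathbb P_a[\mathcal E^c])\ge cTh^\kappa$. ∎

## B Proof of Proposition 2

**Privacy.** For each pad, the likelihood ratio between two inputs is at most $(1+2\beta)/(1-2\beta)\le e^\varepsilon$.

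**Utility.** Let $\theta=\mathbb Ef(X)$. Then $|M\theta-\mu(P)|\le\mathbb E[|X|\mathbb 1(|X|>M)]\le M^{1-k}$. It remains to bound $e_j:=|\widehat\theta_j-\theta|$. The case $J=0$ is trivial, so we discard unused users and assume $n=m_1+\dots+m_J$.

The channel is affine in $f(x)$. We may thus assume that the adversary uses only the inputs $\pm M$, since it can round any other choice at random. Let $G_i=f(x)\in\{\pm1\}$ if user $i$ is given the corrupted input $x$, and $G_i=*$ otherwise. For $i$ in batch $j$, put
$$b_i=\beta(\theta-\widehat\theta_{j-1})\ \text{ if }G_i=*,\qquad b_i=\beta(G_i-\widehat\theta_{j-1})\ \text{ otherwise}.$$
After averaging over the raw sample, $Y_i$ has law $\frac14(1+b_i\tau_i(\cdot))$.

Steps 1 and 2 concern the *ideal experiment*, in which the pad is uniform on $\mathcal F^n$. Steps 3 and 4 replace it by a short key.

**Step 1: The error contracts.** Condition on the earlier batches' pads and on the adversary's whole view just before $\nu_j$ is broadcast. The $\tau_i$ in batch $j$ are then independent, with densities $1+b_i\tau_i(Y_i)$ relative to the uniform law. A uniform $\tau\in\mathcal F$ has $\mathbb E\tau(z)=0$, and $\mathbb E\tau(y)\tau(z)=-1/3$ for $z\ne y$. So $\tau_i(Z_i)$ has conditional mean $b_i$ if $Z_i=Y_i$, and $-b_i/3$ otherwise.

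Let $a_j$ and $o_j$ be the fractions of exposed inputs and reports in the batch. The conditional mean $\bar V_j$ of $V_j$ satisfies
$$|\bar V_j/\beta-g_j(\theta-\widehat\theta_{j-1})|\le2a_j\quad\text{for some }g_j\in[1-\tfrac43o_j,\,1].$$
Since $\alpha_{\rm out}<1/2$, we have $|1-\frac32g_j|\le\frac12+2|o_j-\alpha_{\rm out}|$. Using $e_{j-1}\le2$, we get
$$e_j\le|\sigma_j\nu_j-(\theta-\widehat\theta_{j-1})|\le\tfrac12e_{j-1}+3\alpha_{\rm in}+\sigma_j\xi_j,\tag{4}$$
where
$$\sigma_j\xi_j:=4|o_j-\alpha_{\rm out}|+3|a_j-\alpha_{\rm in}|+\tfrac3{2\beta}|V_j-\bar V_j|+\tfrac12\sigma_j.$$
Because $1/(\beta\sqrt{m_j})\le\sigma_j$, Hoeffding's inequality gives $\mathbb E[e^{\xi_j^2/C}\mid\text{earlier batches}]\le2$. Setting $\xi_0=1$ and iterating (4),
$$e_j\le6\alpha_{\rm in}+\sigma_ju_j,\qquad u_j:=\textstyle\sum_{r=0}^j2^{-(j-r)/2}\xi_r.\tag{5}$$
By the triangle inequality for the sub-Gaussian norm, $u_j\le C\sqrt{\log(1/\delta)}$ with probability at least $1-\delta/5$. Let $\mathcal E$ be the event that $e_j\le6\alpha_{\rm in}+C\sigma_j\sqrt{\log(1/\delta)}$ for the given $j$.

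**Step 2: Little is leaked.** Let $\Lambda=\prod_i(1+b_i\tau_i(Y_i))$. Each factor has conditional mean $1+b_i^2$, so $\mathbb E[\Lambda e^{-\sum_ib_i^2}]\le1$. By Markov's inequality applied to exponential moments, each of the following holds with probability at least $1-\delta/5$:

- $\sum_r\xi_r^2\le C(J+\log(1/\delta))$;
- at most $2\alpha_{\rm in}n+\log(5/\delta)$ inputs are exposed;
- $\log\Lambda\le\sum_ib_i^2+\log(5/\delta)$.

Young's convolution inequality gives $\sum_ru_r^2\le C\sum_r\xi_r^2$. Also $\beta^2m_r\le2^{r+1}$ and $2^J\le\varepsilon^2n$. By (4) and (5), both $\sum_r\nu_r^2$ and $\sum_r\beta^2m_re_{r-1}^2$ are at most $C(\sum_r\xi_r^2+\alpha_{\rm in}^2\varepsilon^2n)$. Each exposed input adds at most $4\beta^2$ to $\sum_ib_i^2$.

Set $\lambda=\lceil C(\log(n/\delta)+\alpha_{\rm in}\varepsilon^2n)\rceil\ge J$ and $\mathcal V=\{\nu\in\mathbb Z^J:\|\nu\|_1\le\lambda\}$. Since $|\nu_r|\le\nu_r^2$, we have shown that
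$$\mathbb P_{\rm ideal}[\mathcal E,\ \nu\in\mathcal V,\ \Lambda\le e^\lambda]\ge1-4\delta/5.\tag{6}$$
Moreover, $|\mathcal V|\le2^J\binom{J+\lambda}J\le8^\lambda$.

**Step 3: Factor out the adversary.** A *transcript* is a tuple $z=(\nu,(G_i,Y_i,Z_i)_{i\le n})$. Given a pad $\tau$, its probability is
$$q(z)\,L_\theta(z,\tau),\qquad L_\theta(z,\tau):=\Lambda\cdot\mathbb 1\{\text{the analyzer computes }\nu\text{ from }(\tau,Z)\}.$$
Here $4^nq(z)$ is the probability, over the exposures and the adversary's coins, that its successive responses to $(\nu,Y)$ are $(G,Z)$. This does not depend on $\tau$. For fixed $(\nu,Y)$, these probabilities sum to one over $(G,Z)$. Therefore
$$\textstyle\sum_{z:\,\nu\in\mathcal V}q(z)=|\mathcal V|.\tag{7}$$

**Step 4: Sample the table.** Let $\varphi_{z,\theta}(\tau)=\min\{1,e^{-\lambda}L_\theta(z,\tau)\}$ and $\eta=\delta(8e)^{-\lambda}/5$. The function $\varphi_{z,\theta}$ does not depend on the adversary. It is $n$-Lipschitz in $\theta$, because $|\partial_\theta\log\Lambda|\le n\beta/(1-2\beta)\le n$.

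Draw the $2^\ell$ pads $\tau^s$ of the table independently and uniformly. There are at most $8^\lambda48^n$ transcripts with $\nu\in\mathcal V$. Apply Hoeffding's inequality with accuracy $\eta/2$ to each of them and to each $\theta$ in a grid of spacing $\eta/(4n)$. If $2^\ell\ge C\eta^{-2}(n+\lambda)$, which holds for $\ell\ge C\lambda$, a union bound yields a table with
$$\mathbb E_S\,\varphi_{z,\theta}(\tau^S)\ge\mathbb E_{\tau\sim\mathrm{Unif}(\mathcal F^n)}\,\varphi_{z,\theta}(\tau)-\eta$$
for all such $z$ and all $\theta\in[-1,1]$.

Fix this table and any adversary. Run the same adversary in the ideal experiment, extending its strategy arbitrarily to histories that the table cannot produce. By (6) and (7),
$$\mathbb P[\mathcal E]\ge\sum_{z\in\mathcal E:\,\nu\in\mathcal V}q(z)\,e^\lambda\,\mathbb E_S\,\varphi_{z,\theta}(\tau^S)\ge1-\tfrac{4\delta}5-\eta e^\lambda|\mathcal V|\ge1-\delta.$$
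This proves (i).

**The keyless protocol.** Use one batch of $n$ users, a public pad and $\widehat\theta_0=0$, and return $MV_1/\beta$. Corrupted inputs move the average conditional mean of $\tau_i(Y_i)/\beta$ by at most $2a_1$. Corrupted reports move $V_1/\beta$ by at most $2o_1/\beta$. Azuma's inequality for $\sum_i(\tau_i(Y_i)-b_i)$ and Hoeffding's inequality for $a_1,o_1$ give (ii). ∎

## C Proof of Proposition 4

Fix an arm. The rest of the system interacts with its copy of Algorithm 1 only through the copy's broadcasts, reports and exposures. It can therefore be simulated by one adversary that holds the other arms' keys. If the arm is dropped or the horizon ends, we let the copy finish in the simulation. Proposition 2(i) thus applies to each copy. With probability at least $1-KJ\delta\ge1-T^{-2}$, all estimates are within their radii.

On this event the best arm is never dropped, and an arm that survives batch $j$ has gap at most $4\,\mathrm{rad}_j$. This also holds for $j=0$, since $\mathrm{rad}_0\ge1$. If the $m$-th pull of an arm lies in batch $j$, then $2^{j-1}\ge c\varepsilon^2m$. Also $2^J\ge c\varepsilon^2n_0$. So the $m$-th pull costs
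$$O\Big(M^{1-k}+M\alpha_{\rm in}+\frac M\varepsilon\sqrt{\frac{\log T}{\min\{m,n_0\}}}\Big).$$
The sum of $m^{-1/2}$ over all pulls is at most $2\sqrt{KT}$. The regret is therefore $O(TM^{1-k}+TM\Delta)$, where
$$\Delta=\alpha_{\rm in}+(\gamma_T+\sqrt{\alpha_{\rm in}K/\ell})\sqrt{\log T}.$$
Take $M=\Delta^{-1/k}$.

For the keyless variant, set $n_0=T$ and apply Proposition 2(ii) to each batch. This adds $CM\alpha_{\rm out}/\varepsilon$ to each radius, and the same calculation applies. ∎

## D Proof of Proposition 5

Condition on the initial broadcast. The key then has a law $\pi$ that the adversary knows, and the analyzer is a randomized function of the key and the delivered reports. Set $t=d^2$ and $p=4w=d^{-20}$. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in everything else, so they are small when $C_1$ is large.

**Step 1: A random walk over keys and means.** Under key $s$ and mean $\mu\in[0,1/4]$, the report of user $i$ has law $R^i_{s,\mu}=A^i_s+\mu D^i_s$, where $|D^i_s|\le2A^i_s$.

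For a product law $F=\prod_iF^i$, let $\sqrt F$ be the Euclidean vector $(\sqrt{F^i(y)})_{i,y}$. Subadditivity of the squared Hellinger distance gives
$$\mathrm{TV}(F,F')\le\|\sqrt F-\sqrt{F'}\|.\tag{8}$$
Let $x_s(\mu)=\sqrt{R_{s,\mu}}$ be the *curve* of key $s$.

Draw $\mu_0$ uniformly from $\Gamma$, and draw $S_1\sim\pi$ independently. For $j=1,\dots,t$, do the following.

1. Draw a fair sign $\zeta_j$, and let $\mu_j$ be the point of $\Gamma$ nearest to $\mu_{j-1}+\zeta_jw$.
2. Put each user in a set $I_j$ independently with probability $\alpha/2$. Draw reports for these users from $R_{S_j,\mu_j}$.
3. Draw $S_{j+1}$ from the posterior of the key, under the prior $\pi$, given $\mu_j$, $I_j$ and these reports.

Each $\mu_j$ is uniform on $\Gamma$. Posterior resampling preserves $\pi$, so $S_j$ has law $\pi$ given $\mu_0$ and all the signs.

Call $x_{S_j}(\mu_j)-x_{S_{j+1}}(\mu_j)$ a *jump*. Fix $\mu_j=\mu$, and let $p_s$ be the law of the observation in item 2 under key $s$. Then
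$$\mathbb P[S_j=s,S_{j+1}=s']=\sum\frac{\pi_sp_s\,\pi_{s'}p_{s'}}{\sum_{s''}\pi_{s''}p_{s''}}\le\sqrt{\pi_s\pi_{s'}}\sum\sqrt{p_sp_{s'}}\le\sqrt{\pi_s\pi_{s'}}\,e^{-\alpha\|x_s(\mu)-x_{s'}(\mu)\|^2/4}.$$
Since $\sum_{s,s'}\sqrt{\pi_s\pi_{s'}}\le2^\ell$, we obtain
$$\mathbb P[\text{some jump has norm above }d]\le t\,2^\ell e^{-\alpha d^2/4}\le e^{-d}.\tag{9}$$

Define the increments $\Delta_j=x_{S_j}(\mu_j)-x_{S_j}(\mu_{j-1})$ and the displacement $\Sigma=\sum_{j\le t}\Delta_j$. The next lemma is proved in Appendix E.

**Lemma 2 (Short description).** *There is a deterministic finite set $\mathcal N$ with $\log|\mathcal N|=O(d\log^2d)$ such that $\mathrm{dist}(\Sigma,\mathcal N)\le3/d$ with probability $1-o(1)$.*

**Step 2: The attack.** The adversary picks $j$ uniformly from $\{1,\dots,t\}$. We identify $(\mu_{\rm ref},\zeta,\mu,S)$ with $(\mu_{j-1},\zeta_j,\mu_j,S_j)$, which has the same law.

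The adversary forms $I_j$ by keeping each exposed user with probability $1/2$. It uses their real reports to draw $S_{j+1}$, and then overwrites those reports with fixed symbols. It simulates the rest of the walk on its own. For $r=j+1,\dots,t$, it replaces the report of each user $i\notin I_j$, independently with probability $p$, by a sample from
$$E^i_r=R^i_{S_r,\mu_{r-1}}+\frac{\mu_r-\mu_{r-1}}pD^i_{S_r}.$$
Since $|D_s^i|/4\le A_s^i/2\le R^i_{s,\mu}$, this is a distribution, and $E^i_r\le2R^i_{S_r,\mu_{r-1}}$.

This attack is admissible. A user outside $I_j$ must be altered with probability at most $tp\le\alpha/2$, and is exposed with conditional probability at least $\alpha/2$. So the adversary can thin the remaining exposed users to the required rate, and then draw each one's set of replacement times conditioned to be nonempty.

Given the walk and the sets $I_r$, the reports delivered outside $I_j$ follow the product law $F_t$, where
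$$F_j=R_{S_j,\mu_j},\qquad F^i_r=(1-p)F^i_{r-1}+pE^i_r.$$

**Step 3: The delivered law follows the displacement.** The same update takes $R_{S_r,\mu_{r-1}}$ to $R_{S_r,\mu_r}$. In one square-root coordinate, the update is
$$u\mapsto u+\psi(u):=\sqrt{(1-p)u^2+pE}.$$
Here $0\le E\le2v^2$, where $v$ is that coordinate of $x_{S_r}(\mu_{r-1})$. The update is 1-Lipschitz. If all jumps have norm at most $d$, induction therefore gives $\|\sqrt{F_{r-1}}-x_{S_r}(\mu_{r-1})\|\le td$.

We also have $|\psi(u)-\psi(v)|\le5\sqrt p\,|u-v|$ for all $u\ge0$. On $[v/2,\infty)$ this follows from $|\psi'|\le5p$. For $u<v/2$ it follows from $-pv\le\psi\le\sqrt{2p}\,v$ on $[0,v]$. Hence $\|\sqrt{F_r}-\sqrt{F_{r-1}}-\Delta_r\|\le5\sqrt p\,td$. Summing over $r>j$,
$$\Big\|\sqrt{F_t}-\Big(x_{S_j}(\mu_{j-1})-\sum_{r<j}\Delta_r+\Sigma\Big)\Big\|\le5\sqrt p\,t^2d=5d^{-5}.\tag{10}$$

**Step 4: A typical step cannot be recovered.** Let $W$ be the point of $\mathcal N$ nearest to $\Sigma$, and let
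$$\mathcal G_j=(I_1,\dots,I_t,\ \mu_0,\ \zeta_1,\dots,\zeta_{j-1},\ S_1,\dots,S_j).$$
The sign $\zeta_j$ is independent of $\mathcal G_j$. The conditional mutual informations telescope:
$$\sum_{j\le t}\mathrm I(\zeta_j;W\mid\mathcal G_j)\le\sum_{j\le t}\big[H(W\mid\mathcal G_j)-H(W\mid\mathcal G_{j+1})\big]\le\log|\mathcal N|=o(t).$$
By Pinsker's inequality, for uniform $j$, any guess of $\zeta_j$ from $(j,\mathcal G_j,W)$ succeeds with probability at most $1/2+o(1)$.

Such a guess can imitate the analyzer. Compute $y=x_{S_j}(\mu_{j-1})-\sum_{r<j}\Delta_r+W$, and choose a product law $F'$ with $\sqrt{F'}$ nearest to $y$. By Lemma 2 and (8)–(10), $\mathrm{TV}(F',F_t)=o(1)$ with probability $1-o(1)$. Sample reports from $F'$, overwrite those in $I_j$, and run the analyzer with key $S_j$ and reference $\mu_{j-1}$. This guess succeeds with probability within $o(1)$ of the real analyzer's. The latter is therefore at most $1/2+o(1)\le0.6$. ∎

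## E Proof of Lemma 2

We use the following form of the ham sandwich theorem [ST42]. *If a vector space of real polynomials on $\mathbb R^d$ has dimension greater than $N$, then for any $N$ cubes it contains a nonzero $g$ that is positive on exactly half the volume of each cube.* We apply it to multilinear polynomials. They form a space of dimension $2^d$, have degree at most $d$, and are affine along axis-parallel lines.

**Step 1: Reduce to a statement about affine independence.** Expand $\sqrt{A+\mu D}=\sqrt A\sqrt{1+\mu D/A}$ in powers of $\mu$, and truncate at degree $d$. Since $|\mu D/A|\le1/2$, each curve moves by at most $\sqrt n\,2^{-d}\le2^{-d/2}$, and $\Sigma$ moves by at most $1/d$. From now on, $x_s$ denotes the polynomial curve, and it suffices to achieve distance $2/d$. By (9), all jumps have norm at most $2d$ with probability at least $1-e^{-d}$.

Let $\rho_j$ be the sum of the first $j-1$ jumps, and let $\rho=\rho_t$. The points $y_j=x_{S_1}(\mu_0)+\sum_{r\le j}\Delta_r$ satisfy
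$$y_{j-1}=x_{S_j}(\mu_{j-1})+\rho_j,\qquad y_j=x_{S_j}(\mu_j)+\rho_j.\tag{11}$$
In particular, $\Sigma=x_{S_t}(\mu_t)-x_{S_1}(\mu_0)+\rho$. When all jumps have norm at most $2d$, we have $\|\rho_j\|\le2d^3$ for every $j$.

Let $\mathsf e=(S_1,\mu_0,S_t,\mu_t)$. Since $2^\ell|\Gamma|<2^d$, it takes at most $4^d$ values. Draw $\mathsf e$, and then draw $m=\lceil d\log d\rceil$ copies of the walk that are conditionally independent given $\mathsf e$. Call a copy *isolated* if its $\rho$ is more than $1/d$ away from the affine span of the other copies' values of $\rho$.

**Claim.** *With probability $1-o(1)$, at most $d$ copies are isolated.*

Given the claim, exchangeability shows that the first copy is isolated with probability at most $d/m+o(1)=o(1)$. By averaging over the other copies, there are deterministic affine spaces $V_{\mathsf e}$ of dimension below $m$ with $\mathbb P[\mathrm{dist}(\rho,V_{\mathsf e})>1/d]=o(1)$. The part of $V_{\mathsf e}$ of norm at most $3d^3$ has a $(1/d)$-net of size at most $(7d^4)^m$. Translate each net by $x_{S_t}(\mu_t)-x_{S_1}(\mu_0)$ and take the union over $\mathsf e$. This gives $\mathcal N$. It remains to prove the claim.

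**Step 2: Project to $\mathbb R^d$.** Let $\Pi$ be an independent standard Gaussian matrix with $d$ rows. Let $\mathcal A$ be the event that both of the following hold.

(i) $\|\Pi\rho_j\|_\infty\le d^4$ for every $j$ and every copy.

(ii) Some $d+1$ copies, relabeled $0,\dots,d$, give vectors $v_q=\Pi(\rho^{(q)}-\rho^{(0)})$ such that $\|\sum_{q=1}^da_qv_q\|_2\ge d^{-3}\|a\|_\infty$ for all $a\in\mathbb R^d$.

Fix copies whose jumps all have norm at most $2d$, and suppose more than $d$ of them are isolated. Gaussian tail bounds give (i) with probability $1-o(1)$. For any $d+1$ isolated copies,
$$\Big\|\sum_qa_q(\rho^{(q)}-\rho^{(0)})\Big\|\ge\|a\|_\infty/d.$$
On the span of these differences, $\Pi$ acts as a $d\times d$ Gaussian matrix. With probability at least $1-d^{-1/2}$, each of its columns is at least $d^{-3/2}$ from the span of the others. Its least singular value is then at least $d^{-2}$, which gives (ii).

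It therefore suffices to show that $\mathbb P[\mathcal A\mid\Pi]=o(1)$ for every fixed $\Pi$.

**Step 3: Walks rarely cross a bisecting polynomial.** For $b=0,1,2$, let $\mathsf B_b=[-d^8-bd^7,\,d^8+bd^7]^d$. Normalize volume so that $\mathrm{vol}(\mathsf B_0)=1$. Then $\mathrm{vol}(\mathsf B_b)\le e^b$.

Choose a nonzero multilinear $g$ that bisects every cube $\Pi x_s(\mu)+\mathsf B_0$, over all keys $s$ and all $\mu\in\Gamma$. This is possible because $2^\ell|\Gamma|<2^d$. Let $\chi=\mathbb 1\{g>0\}$. For one walk, define
$$\Omega=\sum_{j\le t}\mathrm{vol}\big\{u\in\mathsf B_2:\ \chi(\Pi x_{S_j}(\mu_{j-1})+u)\ne\chi(\Pi x_{S_j}(\mu_j)+u)\big\}.$$

For fixed $s$ and $u$, the polynomial $\mu\mapsto g(\Pi x_s(\mu)+u)$ has degree at most $d^2$. So $\chi$ changes across at most $2d^2$ pairs of adjacent grid points. Step $j$ uses a given pair with probability $1/|\Gamma|\le d^{-20}$, independently of $S_j$. Hence
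$$\mathbb E\,\Omega\le t\cdot e^2\cdot2d^2\cdot d^{-20}\le15d^{-16}.\tag{12}$$

Now assume $\mathcal A$. Let $z=\Pi x_{S_t}(\mu_t)$, which is the same for all copies, and let
$$\omega_q=\mathrm{vol}\{u\in z+\mathsf B_1:\chi(u)\ne\chi(u+v_q)\}.$$
For $u$ in this set, write $u=\Pi y^{(0)}_t+u'$, so that $u+v_q=\Pi y^{(q)}_t+u'$. The paths $(\Pi y^{(0)}_j+u')_j$ and $(\Pi y^{(q)}_j+u')_j$ start at the same point and end with different values of $\chi$. So $\chi$ changes at some step $j$ of one of them.

By (11), that step is a step along $\Pi x_{S_j}$ translated by $u'+\Pi\rho_j$. By (i), this vector lies in $\mathsf B_2$. It differs from $u$ by a fixed translation, which preserves volume. Thus
$$\omega_q\le\Omega^{(0)}+\Omega^{(q)}.\tag{13}$$

**Step 4: Independent directions force crossings.** Two independent uniform points of $z+\mathsf B_0$ have different values of $\chi$ with probability $1/2$. Changing one coordinate at a time, we find a coordinate whose resampling changes $\chi$ with probability at least $1/(2d)$. Averaging over the size of the change gives an axis-parallel vector $v$, of length at most $2d^8$, such that
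$$U=\{u:\ u,\,u+v\in z+\mathsf B_0,\ \chi(u)\ne\chi(u+v)\}$$
has volume at least $1/(4d)$.

By (ii), $v=\sum_qa_qv_q$ with $|a_q|\le2d^{11}$. We build a path from $0$ to $v$. As $\vartheta$ grows from $0$ to $1$, follow the points $\sum_q[\vartheta a_q]v_q$, where $[\cdot]$ rounds toward zero, updating one coefficient at a time. This takes at most $2d^{11}$ steps $\pm v_q$ for each $q$.

Since $\|v_q\|_\infty\le2d^4$, the path stays within $\ell_\infty$-distance $2d^5$ of the segment $[0,v]$, and it ends within that distance of $v$. Finish with $d$ axis-parallel steps, each of length at most $2d^5$. For $u\in U$, the path translated by $u$ stays in $z+\mathsf B_1$, and $\chi$ changes along it.

A given step $\pm v_q$ changes $\chi$ for a set of $u$ of volume at most $\omega_q$. Along an axis-parallel line $\chi$ changes at most once, so each final step accounts for volume at most $ed^{-3}$. Therefore
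$$\frac1{4d}\le2d^{11}\sum_q\omega_q+\frac e{d^2},\qquad\text{and so}\qquad\sum_q\omega_q\ge\frac{d^{-12}}{16}.$$

By (13), on $\mathcal A$ the sum of $\Omega$ over all $m$ copies is at least $d^{-13}/16$. Each copy has the law of the original walk, so (12) and Markov's inequality give
$$\mathbb P[\mathcal A\mid\Pi]\le16d^{13}\cdot15md^{-16}=240\,m\,d^{-3}=o(1).$$
This proves the claim, and with it Lemma 2. ∎
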